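\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{remarks}[thm]{Remarks}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\dv}{\mathbin{\|}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Nonnegative additive divergences and Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}\noindent
We determine all divergences between strictly positive finite probability
distributions that are nonnegative, additive on products, invariant under
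sufficient statistics, and locally H\"older continuous with a fixed exponent.
They are the integrals of Fisher information along the exponential family
through the two distributions, against a unique positive measure satisfying a
growth bound. Neither a chain rule nor the data processing inequality is
assumed. The theorem fails if H\"older continuity is weakened to continuity.
Under stronger, Lipschitz hypotheses, we prove analogous theorems for several
distributions, for divergences that are merely symmetric, and for symmetric
entropies that are maximal at the uniform distribution.
\end{abstract}

\section{Introduction}

The relative entropy of two strictly positive probability distributions,
\[
H(\p \dv \rr) = \sum_{i=1}^n p_i \log \frac{p_i}{r_i},
\]
is never negative, and it adds over independent observations. Which other
quantities have these two properties?

Characterization theorems usually assume a good deal more. For example,
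Leinster~\cite{Lein} showed that symmetry, measurability, vanishing on the
diagonal and the chain rule determine $H$ up to a constant factor. He also
showed that for the $q$-logarithmic relative entropy with $q \neq 1$, the
chain rule is needed only for products: symmetry and the identity
\begin{equation}\label{eq:qmult}
I(\p \otimes \p' \dv \rr \otimes \rr')
= I(\p \dv \rr) + \Bigl( \sum_i p_i^q r_i^{1-q} \Bigr) I(\p' \dv \rr')
\end{equation}
already leave just a one-dimensional space of solutions.

The excluded case $q = 1$ of~\eqref{eq:qmult} is ordinary additivity. Here
there are many solutions, among them the R\'enyi divergences~\cite{Reny}. Mu,
Pomatto, Strack and Tamuz~\cite{MPST1} proved that a finite additive
divergence on pairs with bounded log-likelihood ratio is a mixture of R\'enyi
divergences, provided that it obeys the data processing inequality.

We replace that inequality by nonnegativity. For $s \in \R$, let
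\[
J_s(\p \dv \rr) = \frac{d^2}{ds^2} \log \sum_i p_i^s r_i^{1-s}.
\]
This is the Fisher information, at parameter $s$, of the exponential family
passing through $\rr$ at $s = 0$ and $\p$ at $s = 1$. Our first main result,
Theorem~\ref{thm:two}, says that a nonnegative additive divergence which is
invariant under sufficient statistics and locally H\"older continuous (with an
exponent independent of $n$) has the form
\[
I(\p \dv \rr) = \int_\R J_s(\p \dv \rr) \, d\rho(s)
\]
for a unique positive measure $\rho$. It also says exactly which measures
occur. Relative entropy is the case $d\rho = s \, ds$ on $[0,1]$. If
additivity is replaced by an arbitrary strictly increasing product rule, and
$I(\p \dv \p) = 0$, the same formula holds after a change of scale
(Corollary~\ref{cor:rule}).

The proof rests on the factorization of $f^k - g^k$ into linear factors.
Through it, additivity and H\"older continuity force a divergence to extend to
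a \emph{harmonic} function of complex probabilities. Nonnegativity then brings
in the theory of positive harmonic functions.

Our second result, Theorem~\ref{thm:several}, treats divergences of any finite
number of distributions. We assume there a Lipschitz condition that continues
to hold as the weight of an outcome tends to zero. The answer is an integral
of the Fisher information matrix against a positive semidefinite
matrix-valued measure.

The third, Theorem~\ref{thm:sym}, returns to Leinster's axioms of symmetry and
the product rule, and solves them at $q = 1$. Its further hypotheses are
extremality at the uniform distribution and a Lipschitz condition uniform
in~$n$. It covers entropies as well as relative entropies.

Each theorem has its own section. Throughout, distributions are finite and
have full support, and $C$ denotes a constant that may change from line to
line.

\section{Divergences of two distributions}

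Write $\Delta_n^\circ$ for the set of strictly positive probability
distributions on $\{1, \ldots, n\}$, and $\p \otimes \p' = (p_i p'_j)_{i,j}$
for the product of two distributions. Fix $\alpha \in (0,1]$. We consider the
following properties of a sequence of functions
$\bigl( I \colon \Delta_n^\circ \times \Delta_n^\circ \to \R \bigr)_{n \geq 1}$.

\begin{description}
\item[Nonnegativity] $I(\p \dv \rr) \geq 0$.
\item[Additivity]
$I(\p \otimes \p' \dv \rr \otimes \rr') = I(\p \dv \rr) + I(\p' \dv \rr')$.
\item[Sufficiency] $I(\p \dv \rr)$ is unchanged when the outcomes are
permuted, or when two outcomes with the same ratio $p_i/r_i$ are merged.
\item[H\"older continuity] For each $n$, the function $I$ is
$\alpha$-H\"older on compact subsets of
$\Delta_n^\circ \times \Delta_n^\circ$. The constant may depend on $n$ and on
the subset.
\end{description}

The last property holds, for instance, whenever $I$ is continuously
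differentiable.

\begin{thm}\label{thm:two}
For such a sequence $I$, the following are equivalent:
\begin{enumerate}
\item $I$ has the four properties above;
\item $I(\p \dv \rr) = \int_\R J_s(\p \dv \rr) \, d\rho(s)$ for some positive
Borel measure $\rho$ with $\rho([-T,T]) = O(T^{2-\alpha})$ as $T \to \infty$.
\end{enumerate}
The measure $\rho$ is unique.
\end{thm}

It is convenient to work with measures. Let $\M_m$ be the set of nonzero,
finitely supported, positive measures on $\R^m$, and for $\mu \in \M_m$ put
\[
K_\mu(s) = \log \int e^{s \cdot x} \, d\mu(x) \qquad (s \in \R^m).
\]
A measure $\mu = \sum_{i=1}^n w_i \delta_{x_i} \in \M_1$ gives distributions
$r_i \propto w_i$ and $p_i \propto w_i e^{x_i}$. Every pair arises in this
way, and $J_s(\p \dv \rr) = K_\mu''(s)$.

If $I$ satisfies sufficiency then $\Phi(\mu) = I(\p \dv \rr)$ is well-defined.
The other three properties say that $\Phi \geq 0$, that
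$\Phi(\mu * \nu) = \Phi(\mu) + \Phi(\nu)$, and that $\Phi$ is a locally
$\alpha$-H\"older function of the parameters
$(w,x) \in (0,\infty)^n \times \R^n$. The point masses $w\delta_x$ form a
group under convolution, so a nonnegative additive $\Phi$ vanishes on them. It
is therefore unchanged when $\mu$ is translated or multiplied by a constant.

\begin{lemma}\label{lem:easy}
In Theorem~\ref{thm:two}, \textup{(ii)} implies \textup{(i)}.
\end{lemma}

\begin{proof}
Only finiteness and H\"older continuity need proof. Put
$g_{ij} = |x_i - x_j|$ and $\pi_i = w_i e^{s x_i - K_\mu(s)}$, so that
\[
K_\mu''(s) = \sum_{i<j} \pi_i \pi_j g_{ij}^2 .
\]
Confine $(w,x)$ to a compact convex set. Then
$\pi_i \pi_j \leq \min(\pi_i/\pi_j, \pi_j/\pi_i) \leq C e^{-|s| g_{ij}}$, and
the gradient of $\log \pi_i$ in $(w,x)$ is at most $C(1 + |s|)$. Hence
\[
K_\mu''(s) \leq \frac{C}{1 + s^2},
\qquad
|\nabla_{w,x} K_\mu''(s)| \leq C \sum_{i<j} g_{ij} e^{-|s| g_{ij}/2}.
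\]

Let $T \geq 1$. Summing over dyadic intervals, the first bound gives
$\int_{|s| > T} K_\mu'' \, d\rho \leq C T^{-\alpha}$. The restriction $\rho_T$
of $\rho$ to $[-T,T]$ satisfies $\rho_T([-t,t]) \leq C T^{1-\alpha}(1+t)$ for
all $t \geq 0$, so for bounded $g \geq 0$,
\[
\int g e^{-|s|g/2} \, d\rho_T(s)
= \int_0^\infty \tfrac12 g^2 e^{-tg/2} \rho_T([-t,t]) \, dt
\leq C T^{1-\alpha}.
\]
Thus, moving $(w,x)$ by $\delta \leq 1$ changes $\int K_\mu'' \, d\rho$ by at
most $C(\delta T^{1-\alpha} + T^{-\alpha})$. Take $T = 1/\delta$.
\end{proof}

The converse begins with a lemma that we state in $\R^m$, for later use. Given
a nonempty finite set $S \subset \R^m$, regard each $f \in \C^S$ as a complex
measure on $S$, and let $\bar f$ have the conjugate weights. Then $f * \bar f$
is real. Let $\Omega_S \subset \C^S$ be the open set of those $f$ for which
$f * \bar f$ has strictly positive weight at every point of $S + S$. It
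contains every $f$ whose weights are nonzero with arguments in
$(-\pi/4, \pi/4)$.

\begin{lemma}\label{lem:harm}
Let $\Phi \colon \M_m \to \R$ be additive under convolution and, for each
fixed support, locally $\alpha$-H\"older in the weights. Then the function
\[
U(f) = \tfrac12 \Phi(f * \bar f) \qquad (f \in \Omega_S)
\]
is harmonic on every complex line. In particular, $\Phi$ is real-analytic in
the weights, on $(0,\infty)^S$.
\end{lemma}

\begin{proof}
Let $f \in \Omega_S$ and $g \in \C^S$. Choose an integer $k > 2/\alpha$ and
put $\eta = e^{2\pi i/k}$. With products meaning convolutions,
\[
\prod_{j=1}^k (f - \eta^j \zeta g) = f^k - \zeta^k g^k
\qquad (\zeta \in \C).
\]
For small $\zeta$, every factor lies in $\Omega_S$, so by additivity,
\[
\sum_{j=1}^k U(f - \eta^j \zeta g)
= \tfrac12 \Phi\Bigl( (f^k - \zeta^k g^k) * \overline{(f^k - \zeta^k g^k)} \Bigr).
\]
The measure on the right has a fixed support, and its weights differ by
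$O(|\zeta|^k)$ from their positive values at $\zeta = 0$. The right-hand side
is therefore $kU(f) + O(|\zeta|^{k\alpha})$. Averaging over
$|\zeta| = \varepsilon$ shows that the mean of $U(f + \zeta g)$ over that
circle is $U(f) + o(\varepsilon^2)$.

By a classical criterion of Blaschke, a continuous function $u$ of one complex
variable with this property at every point is harmonic. (On a closed disc, let
$v$ be harmonic with the same boundary values. For $c > 0$, neither function
$\pm(u - v) + c|\zeta|^2$ can have an interior maximum, so $u = v$.)

Hence $U$ is pluriharmonic, and so real-analytic. Finally, $U(f) = \Phi(f)$
when $f$ is a positive measure.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:two}, let $I$ satisfy~(i), and
let $\Phi$ be the associated function on $\M_1$. We first study two-point
measures. For $h > 0$ and $t \in \R$, put
\[
b_h(t) = \frac1h \Phi(e^{ht} \delta_0 + \delta_h),
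\qquad
L_h(t) = \frac{h}{2(\cosh ht + 1)}.
\]
The function $L_h$ is a logistic probability density, and
\begin{equation}\label{eq:coin}
K_\mu''(s) = h L_h(t - s)
\qquad \text{when } \mu = e^{ht} \delta_0 + \delta_h.
\end{equation}
So our aim is to find $\rho$ with $b_h = L_h * \rho$.

\begin{lemma}\label{lem:poisson}
$b_h = P_h * b_{2h}$ for all $h > 0$, where $P_h(t) = (h/\pi) \sech ht$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:harm}, the nonnegative function
\[
u(z) = U(z\delta_0 + \delta_h)
= \tfrac12 \Phi\bigl( |z|^2 \delta_0 + (2 \re z) \delta_h + \delta_{2h} \bigr)
\]
is harmonic on the half-plane $\re z > 0$. The last expression remains
continuous at each point $z = iy \neq 0$. Indeed, convolving with
$\delta_0 + \delta_h$ changes $\Phi$ by a constant, and produces four weights
that stay positive there.

Herglotz's theorem (\cite{ABR}, Chapter~7) writes $u$ as a nonnegative
multiple of $\re z$ plus the Poisson integral of a positive measure on the
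imaginary axis. By the continuity just proved, that measure has density
$u(iy)$ away from $0$. So for real $z > 0$,
\[
u(z) = cz + \frac{c'}{z} + \frac1\pi \int_\R \frac{z}{z^2 + y^2} u(iy) \, dy
\]
with $c, c' \geq 0$. Now $u(e^{ht}) = h b_h(t)$ and
$u(\pm i e^{hs}) = h b_{2h}(s)$. Substituting,
\begin{equation}\label{eq:herglotz}
b_h(t) = c_h e^{ht} + c'_h e^{-ht} + (P_h * b_{2h})(t)
\end{equation}
for some $c_h, c'_h \geq 0$.

If $c_h$ or $c'_h$ were positive then $P_{h/2} * b_h$ would be infinite, since
$P_{h/2}$ decays only like $e^{-h|t|/2}$. This would
contradict~\eqref{eq:herglotz} with $h/2$ in place of $h$.
\end{proof}

\begin{lemma}\label{lem:rho}
There is a positive measure $\rho$, with $\rho([-T,T]) = O(T^{2-\alpha})$,
such that $b_h = L_h * \rho$ for all $h \in 2^\Z$.
\end{lemma}

\begin{proof}
For $h < H$ in $2^\Z$, put $\theta = \pi h/H$ and
\[
Q_{h,H}(t) = \frac{\sin\theta}{\theta} \cdot
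\frac{h}{2(\cosh ht + \cos\theta)}.
\]
By a standard residue calculation,
\[
\int_\R Q_{h,H}(t) e^{i\xi t} \, dt
= \frac{H \sinh(\pi\xi/H)}{h \sinh(\pi\xi/h)},
\]
so $Q_{h,H} * Q_{H,2H} = Q_{h,2H}$. Since $Q_{h,2h} = P_h$,
Lemma~\ref{lem:poisson} and Tonelli's theorem give $b_h = Q_{h,H} * b_H$. But
$Q_{h,H}/L_h \to 1$ uniformly as $H \to \infty$, and $b_H \geq 0$. Hence
\begin{equation}\label{eq:limit}
b_h(t) = \lim_{H \to \infty} \int L_h(t - s) b_H(s) \, ds
\qquad (h \in 2^\Z,\ t \in \R).
\end{equation}

In particular, the measures $b_H(s) \, ds$ are bounded on compact sets as
$H \to \infty$, so a subsequence converges vaguely to a positive measure
$\rho$. The integrals $\int L_{h/2} b_H$ are bounded by~\eqref{eq:limit}, and
$L_h(t-s) = o(L_{h/2}(s))$ as $|s| \to \infty$. We can therefore pass to the
limit in~\eqref{eq:limit}, obtaining $b_h = L_h * \rho$.

Since $\Phi(\delta_0 + \delta_0) = 0$, H\"older continuity gives
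$h b_h(0) \leq C h^\alpha$ for $h \leq 1$. On the other hand,
\[
h b_h(0) = \int h L_h \, d\rho
\geq \frac{h^2 \rho([-1/h, 1/h])}{2(\cosh 1 + 1)}.
\]
The growth bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take $\rho$ from Lemma~\ref{lem:rho}, and put
$\Psi(\mu) = \Phi(\mu) - \int K_\mu'' \, d\rho$. By Lemma~\ref{lem:easy},
$\Psi$ is additive and locally $\alpha$-H\"older, and it vanishes on point
masses. We show that $\Psi = 0$.

Fix $h \in 2^\Z$ and $d \geq 1$, and identify $\sum_{j=0}^d w_j \delta_{jh}$
with the polynomial $\sum w_j X^j$. By~\eqref{eq:coin} and
Lemma~\ref{lem:rho}, $\Psi(z + X) = 0$ for all $z > 0$. So $\Psi$ vanishes on
the polynomials with positive coefficients and $d$ distinct negative roots.
These form a nonempty open subset of $(0,\infty)^{d+1}$. By
Lemma~\ref{lem:harm}, $\Psi$ is real-analytic, so it vanishes on all of
$(0,\infty)^{d+1}$.

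Now let $\mu$ be any measure in $\M_1$ supported on $h\Z$. Its convolution
with a high power of $\delta_0 + \delta_h$ is a translate of a measure of the
kind just considered, so $\Psi(\mu) = 0$. The dyadic rationals are dense and
$\Psi$ is continuous, so $\Psi = 0$.

For uniqueness, any $\rho$ as in~(ii) satisfies $L_h * \rho = b_h$
by~\eqref{eq:coin}. It is therefore the vague limit of $b_h(t) \, dt$ as
$h \to \infty$.
\end{proof}

The particular form of the product rule matters only up to a change of scale.

\begin{cor}\label{cor:rule}
Let $I$ satisfy nonnegativity, sufficiency and H\"older continuity, with
$I(\p \dv \p) = 0$. Suppose that
\[
I(\p \otimes \p' \dv \rr \otimes \rr')
= F\bigl( I(\p \dv \rr), I(\p' \dv \rr') \bigr)
\]
for some function $F$ that is strictly increasing in each variable. Then
$I = g\bigl( \int J_s \, d\rho(s) \bigr)$ for some continuous, strictly
increasing $g \colon [0,\infty) \to [0,\infty)$ and some $\rho$ as in
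Theorem~\ref{thm:two}.
\end{cor}

\begin{proof}
Define $\Phi$ from $I$ as before; we may assume that $\Phi \neq 0$. For
$\nu \in \M_1$ and $\tau \in [0,1]$, let $\nu_\tau$ be the image of $\nu$
under $x \mapsto \tau x$. These paths show that the range of $\Phi$ is an
interval with least element $0$. They also show that each $F(-,y)$ maps this
interval onto an interval. Being monotone, $F$ is then separately, and hence
jointly, continuous on it.

Moreover, $F$ is associative and cancellative, with identity $0$. By Acz\'el's
theorem~\cite{CrPa}, a continuous, associative, cancellative operation on a
real interval is conjugate by a homeomorphism to addition on an interval. So
$\Phi = g \circ \Psi$, where $g$ is as in the statement and $\Psi$ is
continuous, nonnegative and additive. By Theorem~\ref{thm:two}, it remains to
show that $\Psi$ is locally $\alpha$-H\"older.

Let $\mu$ and $\mu'$ range over a compact set of parameters. Since $g^{-1}$ is
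differentiable almost everywhere, there is some $t_0 > \max \Psi(\mu)$ such
that $|t - t_0| \leq C |g(t) - g(t_0)|$ for $t \in [0, 2t_0]$. Fix $\nu$ with
$\Psi(\nu) \geq t_0$. Given $\mu$, choose $\tau$ with
$\Psi(\mu * \nu_\tau) = t_0$. Then
\[
|\Psi(\mu') - \Psi(\mu)| = |\Psi(\mu' * \nu_\tau) - t_0|
\leq C |\Phi(\mu' * \nu_\tau) - \Phi(\mu * \nu_\tau)|.
\]
The parameters of these convolutions lie in a compact set, so the H\"older
continuity of $\Phi$ finishes the proof.
\end{proof}

\begin{remarks}\label{rmks:two}
\begin{enumerate}
\item Put $K(s) = \log \sum p_i^s r_i^{1-s}$. Since $K(0) = K(1) = 0$, the
R\'enyi divergence $K(q)/(q-1)$ of order $q > 0$ is $q$ times the second
divided difference of $K$ at $0, 1, q$. Its measure $\rho$ is therefore $q/2$
times the triangular probability distribution with those three knots. The
limit $\max_i \log(p_i/r_i)$ has density $\min(s,1)$ on $(0,\infty)$. Lebesgue
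measure on $[0,1]$ gives the Jeffreys divergence, Lebesgue measure on $\R$
gives Hilbert's projective metric, and $\delta_1$ gives the variance of the
log-likelihood ratio under $\p$.

\item Continuity cannot replace H\"older continuity. Take a compactly
supported Lipschitz function $\varphi \colon \C \to [0,\infty)$ with
$\varphi(\pi i) > 0$. Let $\Phi(\mu) = \sum \varphi(z)$, summed with
multiplicity over the zeros of $z \mapsto \int e^{zx} \, d\mu(x)$. This is
nonnegative and additive.

An exponential sum with $n$ terms has no zero of order $n$ or more. So by
Weierstrass preparation and the H\"older continuity of roots of polynomials,
$\Phi$ is locally $(1/n)$-H\"older on $n$-point measures. Now
$\Phi(\delta_0 + \delta_h)$ is positive for $h = 1$ and zero for small $h$.
Since $J_s(\p \dv \rr) > 0$ whenever $\p \neq \rr$, no positive measure $\rho$
represents $\Phi$.

\item That example is sharp. Suppose that $I$ is only assumed locally
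$\alpha_n$-H\"older on $n$ points, where $\alpha_n \in (0,1]$ and $n\alpha_n$
is unbounded. We used Lemma~\ref{lem:harm} only for
$S = \{0, h, \ldots, dh\}$. For such $S$, its proof needs only integers $k$
and $n$ with $2kd + 1 \leq n$ and $k\alpha_n > 2$, since atoms can be split.
These exist, so~(ii) of Theorem~\ref{thm:two} still holds, with
$\alpha = \alpha_2$.
\end{enumerate}
\end{remarks}

\begin{remark}
The closest earlier result is that of Mu, Pomatto, Strack and Tamuz
(\cite{MPST1}, Section~4), proved using large deviations. Their divergences
are the mixtures, by finite measures, of R\'enyi divergences of orders
$q \in [1/2, \infty]$ taken in either direction. By
Remark~\ref{rmks:two}(i), all of these have measures $\rho$ with bounded
density, so they satisfy our hypotheses with $\alpha = 1$. Our class is
strictly larger, since $\rho$ is unique and may be singular. The same authors
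have a parallel theorem for monotone additive statistics of a bounded random
variable~\cite{MPST2}.

Without monotonicity, Mattner~\cite{Matt} showed that the continuous additive
functionals on laws with all moments finite are the linear combinations of
cumulants; see also de la Cerda~\cite{Cerd}. That domain excludes $K_\mu''(s)$
for $s \neq 0$. Product rules of unspecified form have been classified for
$f$-divergences by Cruz, Calmon and Yu~\cite{CCY}. Corollary~\ref{cor:rule}
assumes neither the form of an $f$-divergence nor data processing. Finally,
the expression of relative entropy as an integral of Fisher information is
classical; our contribution is the converse.
\end{remark}

\section{Divergences of several distributions}

A tuple $(\rr, \p^1, \ldots, \p^m)$ of distributions in $\Delta_n^\circ$
determines a measure $\mu = \sum_i r_i \delta_{x_i} \in \M_m$, where
$x_i = (\log(p^j_i/r_i))_{j=1}^m$. As before, a function of tuples satisfying
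sufficiency amounts to a function $\Phi$ on $\M_m$ that is unchanged by
convolution with point masses. The Hessian $\nabla^2 K_\mu(s)$ is the Fisher
information matrix of the exponential family through the tuple.

We strengthen the regularity hypothesis by allowing weights to reach zero.

\begin{description}
\item[Lipschitz continuity] For each $n$, the function
$(w,x) \mapsto \Phi(\sum w_i \delta_{x_i})$ is locally Lipschitz on
$([0,\infty)^n \setminus \{0\}) \times (\R^m)^n$.
\end{description}

Write $\langle A, B \rangle = \tr(AB)$ for real symmetric matrices. A
\textbf{matrix measure} will mean a Borel measure with values in the positive
semidefinite $m \times m$ matrices. Call a matrix measure $\rho$ on $\R^m$
\textbf{rapidly decreasing} if $\int e^{R|s|} \, d(\tr\rho)(s) < \infty$ for
all $R$.

\begin{thm}\label{thm:several}
For a function $\Phi \colon \M_m \to \R$, the following are equivalent:
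\begin{enumerate}
\item $\Phi$ is nonnegative, additive under convolution, and Lipschitz
continuous in the sense above;
\item $\Phi(\mu) = \int_{\R^m} \langle \nabla^2 K_\mu(s), d\rho(s) \rangle$
for some rapidly decreasing matrix measure $\rho$.
\end{enumerate}
\end{thm}

On a compact set of parameters, $e^{K_\mu(s)} \geq e^{-C(1 + |s|)}$, so the
derivatives of $\nabla^2 K_\mu(s)$ in $(w,x)$ are at most $Ce^{C|s|}$. Hence
(ii) implies~(i).

For the rest of this section, assume~(i). Polynomials in several variables
rarely factorize, so we can no longer reduce to two-point measures. We show
instead that $\Phi(\mu)$ is a continuous linear function of $K_\mu$, and then
that this function is nonnegative on convex combinations of signs as well as
on each $K_\mu$: precisely, on linear combinations with positive semidefinite
Hessian.

Identify measures supported in $\{0, 1, 2, \ldots\}^m$ with polynomials in
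$X_1, \ldots, X_m$. \textbf{Degree at most $d$} will mean degree at most $d$
in each variable, and inequalities between these polynomials are meant
coefficientwise. Call $f \in \M_m$ \textbf{full of degree $d$} (where
$d \geq 1$) if its support is $\{0, \ldots, d\}^m$. For example,
$\ell = \prod_j (1 + X_j)$ is full of degree $1$.

For $f$ full of degree $d$ and a real polynomial $g$ of degree at most $d$,
put
\[
\lambda(g/f) = \frac{d}{dt}\Big|_{t=0} \Phi(f + tg).
\]
By Lemma~\ref{lem:harm}, this derivative exists and is linear in $g$. By
additivity, it is unchanged when $f$ and $g$ are multiplied by the same full
polynomial. So $\lambda$ is a well-defined linear functional on the space of
all such rational functions $g/f$, and $\lambda(1) = 0$.

\begin{lemma}\label{lem:harnack}
If $f$ is full and $-cf \leq g \leq cf$ then $|\lambda(g/f)| \leq 3c\,\Phi(f)$.
\end{lemma}

\begin{proof}
We may take $c = 1$. For complex $t$ with $|t| < 1/\sqrt2$, the coefficients
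of $f + tg$ are nonzero with arguments in $(-\pi/4, \pi/4)$. By
Lemma~\ref{lem:harm}, $U(f + tg)$ is a nonnegative harmonic function on this
disc. Harnack's inequality bounds its gradient at $0$ by $2\sqrt2\,\Phi(f)$.
\end{proof}

Introduce coordinates $y_j$ and $\theta_j$ by
\[
y_j = \frac{X_j}{1 + X_j} = \sin^2(\theta_j/2).
\]
The polynomials in $y$ of degree at most $d$ are exactly the fractions
$g/\ell^d$ with $g$ of degree at most $d$. Let $\mathcal{E}$ be the space of
smooth functions of $\theta \in (\R/2\pi\Z)^m$ that are even in each variable,
with the $C^\infty$ topology. If $f$ is full of degree $d$ then $f/\ell^d$ is
strictly positive for $y \in [0,1]^m$, so $\log(f/\ell^d) \in \mathcal{E}$.

\begin{lemma}\label{lem:dist}
There is a continuous linear functional $\Lambda$ on $\mathcal{E}$ such that
\[
\Phi(f) = d\,\Phi(\ell) + \Lambda\bigl( \log(f/\ell^d) \bigr)
\]
whenever $f$ is full of degree $d$.
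\end{lemma}

\begin{proof}
First we bound $\lambda$ on polynomials in $y$. Write $\|\cdot\|$ for the
supremum norm on $[0,1]$ or $[0,1]^m$. Let $d \geq 1$ and $N = d^4$. The
Bernstein operator
\[
B_N F(y) = \sum_{a=0}^N F(a/N) \binom{N}{a} y^a (1-y)^{N-a}
\]
preserves the space of one-variable polynomials of degree at most $d$. On that
space, Taylor's theorem and Markov's inequality $\|F'\| \leq 2d^2 \|F\|$ give
\[
\|B_N F - F\| \leq \|F''\|/(8N) \leq \|F\|/2 .
\]
So $B_N$ has an inverse there, of norm at most $2$.

Applying this in each variable, any polynomial $F(y_1, \ldots, y_m)$ of degree
at most $d$ can be written as $g/\ell^N$ with
$\pm g \leq 2^m \|F\| \ell^N$. By Lemma~\ref{lem:harnack},
$|\lambda(F)| \leq C d^4 \|F\|$. In particular,
$\lambda(\prod_j \cos a_j\theta_j) = O(1 + |a|^4)$ for $a \in \Z^m$. Smooth
functions have rapidly decaying Fourier coefficients, so the restriction of
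$\lambda$ to polynomials in $y$ extends to a continuous linear functional
$\Lambda$ on $\mathcal{E}$.

Now let $f$ be full of degree $d$. Multiplying $f$ by a constant changes
neither side of the desired equation. We can therefore assume that
$f = \ell^d - g$, where $0 \leq g \leq c\ell^d$ and $c < 1$. Put
$G = g/\ell^d$ and $f_t = \ell^d - tg$, for $t \in [0,1]$. Then
$\frac{d}{dt}\Phi(f_t) = -\lambda(g/f_t)$, and
\[
\frac{g}{f_t} = \sum_{j=1}^k t^{j-1} G^j + \frac{t^k g^{k+1}}{\ell^{dk} f_t}.
\]
Since $0 \leq g^{k+1} \leq c^{k+1}(1-c)^{-1} \ell^{dk} f_t$,
Lemma~\ref{lem:harnack} shows that $\lambda$ of the last term is $O(kc^k)$,
uniformly in $t$. Integrating over $t$ and letting $k \to \infty$,
\[
\Phi(f) - d\,\Phi(\ell) = -\sum_{j=1}^\infty \frac{\Lambda(G^j)}{j}
= \Lambda\bigl( \log(1 - G) \bigr).
\]
The last step is valid because $\|G\| \leq c < 1$, so that the logarithmic
series converges in $\mathcal{E}$.
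\end{proof}

We next use the following theorem of Catlin~\cite{Catl} and Zelditch
(\cite{Zeld}, Theorem~1), refining work of Tian~\cite{Tian}.

\begin{quote}
Let $Y$ be a compact complex manifold of dimension $m$, and $\mathcal{L}$ a
holomorphic line bundle on $Y$ with a smooth Hermitian metric of positive
curvature. Let $(S_a)$ be an orthonormal basis of the holomorphic sections of
$\mathcal{L}^N$, for the inner product given by the metric and its curvature
volume form. Then $N^{-m} \sum_a |S_a|^2$ converges in $C^\infty(Y)$ to a
positive constant as $N \to \infty$.
\end{quote}

We take $Y = (\C\mathbb{P}^1)^m$, with coordinates $z_j$, and put
$X_j = |z_j|^2 = e^{s_j}$. If $f$ is full of degree $d$ then $f/\ell^d$ is a
smooth positive function on $Y$. So $1/f$ defines a smooth metric on the line
bundle $\mathcal{O}(d, \ldots, d)$, with curvature
$\omega_f = i\partial\bar\partial \log f$. In the coordinates $\log z_j$, the
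matrix of $\omega_f$ is $\nabla^2 K_f(s)$. Put
\[
D = \nabla^2 K_\ell = \operatorname{diag}\bigl( y_j(1 - y_j) \bigr),
\qquad
W_f = D^{-1/2} (\nabla^2 K_f) D^{-1/2}.
\]

The formula $z_j = \tan(\theta_j/2)$ embeds $(\R/2\pi\Z)^m$ smoothly in $Y$.
Along the cube $Q = [0,\pi]^m$, the matrix $W_f$ represents $\omega_f$ in the
$\omega_\ell$-orthonormal frame pointing in the directions
$\partial/\partial\theta_j$. Hence $W_f$ extends continuously to $Q$. The
forms $\omega_f$ are invariant under rotation of each $z_j$, and every orbit
meets $Q$. So a linear combination of them is positive on $Y$ exactly when the
corresponding combination of the $W_f$ is positive definite on $Q$.

\begin{lemma}\label{lem:positive}
Let $f_1, \ldots, f_k$ be full, and let $c_1, \ldots, c_k \in \R$. If
$\sum c_i W_{f_i}$ is positive semidefinite on $Q$ then
$\sum c_i \Phi(f_i) \geq 0$.
\end{lemma}

\begin{proof}
The matrix $W_\ell$ is the identity. By adding a small multiple of it,
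approximating the coefficients by rationals, and clearing denominators, we
reduce to the case where the $c_i$ are integers and the sum is positive
definite.

Let $d_i$ be the degree of $f_i$. Put $d = \sum c_i d_i$ and
$\varphi = \sum c_i \log f_i$. Then $e^{-\varphi}$ is a metric of positive
curvature on $\mathcal{L} = \mathcal{O}(d, \ldots, d)$, so $d \geq 1$. By
rotation invariance, the monomials $z^a$ with $a \in \{0, \ldots, Nd\}^m$ form
an orthogonal basis of the sections of $\mathcal{L}^N$. Normalizing them gives
$\sum_a |S_a|^2 = g_N e^{-N\varphi}$, where $g_N$ is full of degree $Nd$.

By the theorem quoted, $N^{-1} \log g_N - \varphi \to 0$ in $C^\infty(Y)$.
Hence
\[
\frac1N \log \frac{g_N}{\ell^{Nd}} \to \sum_i c_i \log \frac{f_i}{\ell^{d_i}}
\]
in $\mathcal{E}$. Lemma~\ref{lem:dist} now gives
$\sum c_i \Phi(f_i) = \lim_N \Phi(g_N)/N \geq 0$.
\end{proof}

\begin{lemma}\label{lem:full}
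There is a locally finite matrix measure $\rho$ on $\R^m$ such that
$\Phi(f) = \int \langle \nabla^2 K_f, d\rho \rangle$ for all full $f$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:positive}, $W_f \mapsto \Phi(f)$ defines a positive linear
functional on the span of the $W_f$. This span contains the identity matrix.
By M.~Riesz's extension theorem, the functional extends positively to all
continuous symmetric-matrix-valued functions on $Q$. So there is a finite
matrix measure $\sigma$ on $Q$ with
$\Phi(f) = \int \langle W_f, d\sigma \rangle$ for all full $f$.

We claim that $\sigma(\partial Q) = 0$. For $t > 0$, put
$f_t = \ell^4 + t X_1^2 \cdots X_m^2$. The function
\[
f_t/\ell^4 - 1 = t \prod_j y_j^2 (1 - y_j)^2
\]
vanishes to fourth order at each point of $Y$ where some $z_j$ is $0$ or
$\infty$. Hence $W_{f_t} = 4W_\ell$ on $\partial Q$. As $W_{f_t}$ is positive
semidefinite everywhere, $4 \tr\sigma(\partial Q) \leq \Phi(f_t)$. But $f_t/t$
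tends to a point mass as $t \to \infty$, so $\Phi(f_t) \to 0$, proving the
claim.

The coordinates $s_j$ identify the interior of $Q$ with $\R^m$, and we take
$d\rho = D^{-1/2} \, d\sigma \, D^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:several}]
Take $\rho$ from Lemma~\ref{lem:full}, and let $\mu \in \M_m$ be supported on
$\Z^m$. After a translation, $\mu + \varepsilon\ell^d$ is full for some $d$
and all $\varepsilon > 0$. Letting $\varepsilon \to 0$, Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\int \langle \nabla^2 K_\mu, d\rho \rangle \leq \Phi(\mu).
\end{equation}

For $x \in \Z^m$, Lipschitz continuity gives
$\Phi(\delta_0 + \varepsilon\delta_x) \leq C_x \varepsilon$ for small
$\varepsilon$. Applying~\eqref{eq:fatou} to this measure, dividing by
$\varepsilon$, and using Fatou's lemma again,
\[
\int e^{s \cdot x} \langle xx^{\mathsf T}, d\rho(s) \rangle \leq C_x.
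\]
Sum this over the box $\{-a, \ldots, a\}^m$. For each $s$, some corner of the
box and its $m$ neighbours all satisfy $s \cdot x \geq (a-1)|s|$. Each
coordinate vector is, up to sign, the difference between this corner and a
neighbour. So the sum of $xx^{\mathsf T}$ over these $m+1$ points is at least
$1/(2m)$ times the identity. Therefore
\begin{equation}\label{eq:moments}
\int e^{(a-1)|s|} \, d(\tr\rho)(s)
\leq 2m \sum_{x \in \{-a, \ldots, a\}^m} C_x
\qquad (a \geq 1).
\end{equation}
In particular, $\rho$ is finite. The matrices
$\nabla^2 K_{\mu + \varepsilon\ell^d}(s)$ are covariances of distributions on
a fixed finite set, so they are uniformly bounded. By dominated convergence,
equality holds in~\eqref{eq:fatou}.

After rescaling, the same argument applies to the lattice $2^{-j}\Z^m$, for
each $j \geq 0$. It gives a matrix measure $\rho_j$ representing $\Phi$ on
measures supported there. Each $\rho_j$ satisfies~\eqref{eq:moments} with the
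same right-hand side, since the lattice contains $\Z^m$. By Prokhorov's
theorem, a subsequence converges weakly to a rapidly decreasing matrix
measure.

Since $\nabla^2 K_\mu$ is bounded and continuous, this limit represents
$\Phi(\mu)$ whenever the atoms of $\mu$ have dyadic rational coordinates. By
continuity, it does so for all $\mu$.
\end{proof}

\begin{remark}
We make no uniqueness claim in Theorem~\ref{thm:several}. Its Lipschitz
hypothesis admits the R\'enyi divergences of finite order, but not those of
infinite order. Additive divergences of several distributions that obey data
processing have been studied by Farooq, Fritz, Haapasalo and
Tomamichel~\cite{FFHT}, Haapasalo~\cite{Haap} and Balsubramani~\cite{Bals}.
The use of Bergman kernels to produce positivity in high degree goes back at
least to Catlin and D'Angelo~\cite{CaDA}.
\end{remark}

\section{Symmetric entropies and divergences}

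Finally, we weaken sufficiency to symmetry. Fix $m \geq 1$. For
$P = (\p^1, \ldots, \p^m) \in (\Delta_n^\circ)^m$, put
\[
K_P(s) = \log \sum_{i=1}^n (p^1_i)^{s_1} \cdots (p^m_i)^{s_m}
\qquad (s \in \R^m).
\]
Products of tuples are taken componentwise, and $E_n$ denotes the tuple of
uniform distributions. We consider the following properties of a sequence
$\bigl( I \colon (\Delta_n^\circ)^m \to \R \bigr)_{n \geq 1}$.

\begin{description}
\item[Symmetry] $I(P)$ is unchanged when the outcomes are permuted.
\item[Additivity] $I(P \otimes P') = I(P) + I(P')$.
\item[Minimality] $I(P) \geq I(E_n)$ for all $P \in (\Delta_n^\circ)^m$.
\item[Stability] For each $R > 1$ there is a constant $C$, independent of $n$,
such that $|I(P) - I(P')| \leq C \|P - P'\|_1$ whenever all entries of
$P, P' \in (\Delta_n^\circ)^m$ lie in $[1/(Rn), R/n]$.
\end{description}

\begin{thm}\label{thm:sym}
For such a sequence $I$, the following are equivalent:
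\begin{enumerate}
\item $I$ satisfies symmetry, additivity, minimality and stability;
\item $I(P) = L(n) + \int_{\R^m} \langle \nabla^2 K_P(s), d\rho(s) \rangle$
for all $n$ and $P \in (\Delta_n^\circ)^m$, where $\rho$ is a rapidly
decreasing matrix measure and $L(nn') = L(n) + L(n')$ for all $n, n' \geq 1$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume~(ii). Only stability needs checking. Put $x_i = (\log np^j_i)_{j=1}^m$.
Then $\nabla^2 K_P(s)$ is the covariance of the points $x_i$ under weights
proportional to $e^{s \cdot x_i}$. While the $x_i$ stay in
$[-\log R, \log R]^m$, its derivative in each $x_i$ is at most $Ce^{C|s|}/n$.
Also $n^{-1} \sum_i |x_i - x'_i| \leq R \|P - P'\|_1$ there. Integrating
against $\rho$ gives stability.

Now assume~(i), and put $L(n) = I(E_n)$. Given $x_1, \ldots, x_n \in \R^m$,
define $P$ by $p^j_i \propto e^{x_{ij}}$, and set
\[
\Phi\Bigl( \frac1n \sum_i \delta_{x_i} \Bigr) = I(P) - L(n).
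\]
Repeating each $x_i$ a total of $n'$ times replaces $P$ by $P \otimes E_{n'}$.
So by symmetry and additivity, $\Phi$ is well-defined on finitely supported
probability measures with rational weights. It is nonnegative and additive.

For two lists of the same length in a fixed bounded set, stability bounds the
difference between the values of $\Phi$ by $Cn^{-1} \sum_i |x_i - x'_i|$. We
may choose the orderings freely, so $\Phi$ is Lipschitz for the
$1$-Wasserstein distance on measures supported in that set. It therefore
extends by continuity to real weights, and then by normalization to $\M_m$.
The extension satisfies~(i) of Theorem~\ref{thm:several}, which gives the
result.
\end{proof}

\begin{cor}
Below, $\rho$ denotes a rapidly decreasing positive scalar measure.
\begin{enumerate}
\item The symmetric, additive, stable functions of one distribution that are
maximal at the uniform distribution are exactly the functions
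\[
\p \mapsto L(n) - \int_\R V_s(\p) \, d\rho(s).
\]
Here $L$ is as above, and $V_s(\p)$ is the variance of $\log p_i$ under
weights proportional to $p_i^s$.

\item The symmetric, additive, stable, nonnegative functions of two
distributions that vanish when $\p = \rr$ are exactly the functions
\[
(\p, \rr) \mapsto \int_{\R^2} V_{a,b}(\p \dv \rr) \, d\rho(a,b).
\]
Here $V_{a,b}(\p \dv \rr)$ is the variance of $\log(p_i/r_i)$ under weights
proportional to $p_i^a r_i^b$.
\end{enumerate}
\end{cor}

\begin{proof}
For~(i), apply Theorem~\ref{thm:sym} with $m = 1$ to the negative of the
function.

For~(ii), apply it with $m = 2$. Vanishing gives $L = 0$. When $\p = \rr$ is
not uniform, $\nabla^2 K_P(s)$ is a strictly positive multiple of
$vv^{\mathsf T}$, where $v = (1,1)^{\mathsf T}$. So vanishing also forces the
matrix measure to pair to zero with $vv^{\mathsf T}$. Being positive
semidefinite, it is then a positive scalar measure times
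$\bigl( \begin{smallmatrix} 1 & -1 \\ -1 & 1 \end{smallmatrix} \bigr)$, which
gives the formula. The converse follows from Theorem~\ref{thm:sym}.
\end{proof}

\begin{remark}
The two parts of this corollary are counterparts at $q = 1$ of Theorems~3.1
and~4.1 of~\cite{Lein}, which for $q \neq 1$ need no inequality and no
regularity. Shannon entropy is the case $L = \log$ and $d\rho = s \, ds$ on
$[0,1]$. Maximality at the uniform distribution is one of Khinchin's
axioms~\cite{Khin}. It is much weaker than monotonicity under majorization,
which is the hypothesis under which Gour and Tomamichel~\cite{GoTo} studied
additive entropies.
\end{remark}

\end{document}
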